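# A SHARP SMOOTHNESS THRESHOLD FOR CONVERGENT ERROR BOUNDS ON SUBGRADIENTS IN OPTIMAL CONTROL OF THE NONDEGENERATE PLANAR OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rauls-Ehlert and Ulbrich obtained an error bound for a Clarke subgradient in optimal control of the obstacle problem. The bound tends to zero and is valid from some refinement on. Besides nondegeneracy, it requires one of two geometric conditions on the unknown strictly active set. We determine, on the Denjoy–Carleman scale, for which data these conditions can be dropped. For nondegenerate quasianalytic data in the plane, the first condition always holds, and we find the exact order of the bound for the objective $\int_\Omega y$. For the same objective on a ball of any dimension $d\ge2$, and for every non-quasianalytic class, no method has such a bound for all nondegenerate obstacles of the class. Here a method may use exact values of the obstacle at nodes from a prescribed countable set, and approximations of the obstacle with any positive tolerance.

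**Key words.** obstacle problem, Clarke subgradient, error estimates, lower bounds, strictly active set, quasianalytic classes

**AMS subject classifications.** 35R35, 49J40, 49J52, 65N15, 26E10

## 1. Introduction

Given an obstacle $\psi$ and a control $\zeta\in L^2(\Omega)$, let $y=S(\zeta)$ solve

$$\text{(COP)}\qquad y\in K_\psi:\quad \langle-\Delta y-\zeta,z-y\rangle\ge0\quad\forall z\in K_\psi:=\{z\in H_0^1(\Omega)\mid z\ge\psi\}.$$

We write $A=\{y=\psi\}$ for the active set and $I=\Omega\setminus A$ for the inactive set. The strictly active set $A_{\rm s}$ is the fine support of $-\Delta y-\zeta$, and $A_{\rm w}=A\setminus A_{\rm s}$ is the weakly active set. A Dirichlet problem on $\Omega\setminus A_{\rm s}$ yields a Clarke subgradient of a reduced objective $\hat J(\zeta)=J(S(\zeta),\zeta)$.

Rauls-Ehlert and Ulbrich [16] enclose this domain between two sets built from a discrete state. They obtain an error bound that tends to zero and holds for all sufficiently fine meshes. Their Theorem 8.1 assumes nondegeneracy and one of the following conditions.

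- **(G1)** $\operatorname{dist}(A_{\rm w},A_{\rm s})>0$, and all components of $A_{\rm s}$ contain a ball of one fixed radius.
- **(G2)** $A_{\rm s}$ is closed and has a Lipschitz boundary.

Both conditions concern the unknown solution. We ask whether smoothness of the data can replace them, possibly with a different method or a different subgradient. In the plane, the dividing line is quasianalyticity.

*Non-quasianalytic data.* Take any non-quasianalytic class, for example a nonanalytic Gevrey class. Let $\Omega$ be a ball, $d\geq2$ and $J=\int_\Omega y$. Suppose that a method in the sense of Definition 3.1 reports bounds tending to zero whenever both (G1) and (G2) hold. Then there is a nondegenerate obstacle in the class for which these bounds are false infinitely often, even though $\hat J$ is Gâteaux differentiable there (Theorem 3.4).

*Quasianalytic data.* For nondegenerate quasianalytic data in the plane, (G1) is automatic (Corollary 4.6). For $J=\int_\Omega y$ and $A_{\rm s}\ne\emptyset$, the estimator of [16] has exact order $r_n^\theta$, where $r_n$ is the radius in its construction (Theorem 5.1). The exponent is determined by the cusps and double points of $A_{\rm s}$. This identifies when the order $1/2$ observed in [16, Sec. 9] holds.

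Discontinuity of the subgradient does not explain the lower bound. It excludes convergent bounds that are valid at *every* step, whereas [16] gives eventually valid bounds at points of discontinuity too.

The closest earlier results concern the free boundary. Sakai [17, 18] classified its singular points for real analytic planar data; see also [3]. Schaeffer [19] constructed $C^\infty$ examples with infinitely many components, and Franceschini and Zatoń [8] proved partial regularity of the singular set for $C^\infty$ data. We locate the transition between the behaviors found by Sakai and Schaeffer.

Several ideas in the proofs are borrowed. Complexifying the data goes back to Lewy and Stampacchia [12], and reflection is central to Sakai's work. We combine them with Dyn'kin's almost holomorphic extensions [6] and the similarity principle [20]. The lower bound starts from the example [8, (1.2)] and uses a diagonal argument of the kind introduced by Gold [9]. Indistinguishable data were recently used in [13] to exclude robust local estimators for interface problems.

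Section 2 collects known facts, and section 3 proves the lower bound. Section 4 describes the active set for quasianalytic data, and section 5 determines the order of the estimator. The results are combined in section 6.

**Notation.** We set $\|v\|=\|\nabla v\|_{L^2(\Omega)}$. The space $H_0^1(D)$ consists of the $v\in H_0^1(\Omega)$ that vanish quasi-everywhere (q.e.) outside $D$. Positive constants $c,C$ may depend on the data, and $a\simeq b$ means $cb\le a\le Cb$. In the plane, $z=x_1+ix_2$, $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$.

## 2. Properties of the continuous problem

Throughout, $w:=y-\psi$ and $g:=-\Delta\psi-\zeta$.

**Assumption 2.1.** *The domain $\Omega\subset\mathbb R^d$ is bounded and convex, $\zeta\in L^2(\Omega)$, $\psi\in H^2(\Omega)$, $y,\psi\in C(\overline\Omega)$, and $\psi<0$ on $\partial\Omega$. In a neighborhood of $A$, the function $g$ is smooth and $g\ge\eta>0$.*

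### 2.1. Regularity of the free boundary

Under this assumption $A$ is compact and $-\Delta y-\zeta=g\mathbf 1_A$. We use the following classical facts; see [1, 2, 7], and [1, Thm. 1] for the second one.

**Lemma 2.2.** *Let Assumption 2.1 hold.*

1. *Near $A$ we have $w\in C^{1,1}$, $\Delta w=g\mathbf 1_I$ and $|\nabla w|^2\le Cw$. For $x\in\overline I$ near $A$ and small $\rho$,*
$$\sup_{B_\rho(x)}w\ge\eta\rho^2/(2d).\tag{2.1}$$
2. *For $x^0\in\partial A$ and every unit vector $e$, $\liminf_{I\ni x\to x^0}\partial_{ee}w(x)\ge0$.*
3. *Each $x^0\in\partial A$ is regular or singular. Near a regular point, $A$ is the closed subgraph of a $C^{1,\beta}$ function. At a singular point, $w(x^0+x)=p(x)+o(|x|^2)$ for a quadratic form $p\ge0$ with $\Delta p=g(x^0)$.*

Near a regular point, Schauder estimates for $\nabla w$ show that $w|_I$ is $C^2$ up to the boundary, with second normal derivative $g$. Hence

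$$\operatorname{dist}(x,A)\le C\sqrt{w(x)}\quad\text{near regular points.}\tag{2.2}$$

We also use that changing $\psi$ by at most $\tau$ in $L^\infty$ changes $y$ by at most $\tau$ in $L^\infty$.

### 2.2. Clarke subgradients

From now on,
$$\hat J:L^2(\Omega)\to\mathbb R,\qquad \hat J(\zeta)=\int_\Omega S(\zeta)\,dx .$$
Let $q_D\in H_0^1(D)$ be the weak solution of $-\Delta q_D=1$ in $D$. By [16, Thm. 2.3], both $q_I$ and $q_{\Omega\setminus A_{\rm s}}$ belong to $\partial_{\rm C}\hat J(\zeta)$.

**Lemma 2.3.** *Let Assumption 2.1 hold. If every $v\in H_0^1(\Omega)$ that vanishes a.e. on $A$ vanishes q.e. on $A$, then $\hat J$ is Gâteaux differentiable at $\zeta$ and $\partial_{\rm C}\hat J(\zeta)=\{q_I\}$.*

*Proof.* By [14], the directional derivative of $S$ solves the variational inequality on the cone $\{v\mid v\ge0\text{ q.e. on }A,\ \int_Agv=0\}$. This cone equals $H_0^1(I)$, so $\hat J$ has gradient $q_I$. Since $S$ is pointwise convex [4, Lem. 3.3], $\hat J$ is convex and continuous. Its Clarke and convex subdifferentials therefore coincide [5, Prop. 2.2.7]. ∎

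### 2.3. Denjoy–Carleman classes

A *weight* is a sequence
$$M_k=k!\,m_k,\qquad m_k=\mu_1\cdots\mu_k,\qquad 1\le\mu_1\le\mu_2\le\dots$$
A smooth function $\phi$ belongs to $C^M$ on a set if $|\partial^\alpha\phi|\le C^{|\alpha|+1}M_{|\alpha|}$ there for all $\alpha$. The weight is *quasianalytic* if

$$\sum_{k\ge1}\frac1{k\mu_k}=\infty .\tag{2.3}$$

By the Denjoy–Carleman theorem [10, Thm. 1.3.8], a $C^M$ function on an interval is then determined by its Taylor series at one point.

The choice $\mu_k=1$ gives the analytic class, and $\mu_k=\log(k+2)$ gives a larger quasianalytic class. The choices $\mu_k=\log^2(k+2)$ and $\mu_k=k^\epsilon$, $\epsilon>0$, are not quasianalytic. Condition (2.3) survives replacing $\mu_k$ by $Q\mu_{k+1}$ with $Q\ge1$. In particular, derivatives of a function in a quasianalytic class lie in a quasianalytic class.

## 3. A lower bound for non-quasianalytic obstacles

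In this section $\Omega\subset\mathbb R^d$ is a ball, $d\ge2$, and $\zeta=0$. We set

$$\mathcal O_M=\{\psi\in C^M(\overline\Omega)\mid\psi<0\text{ on }\partial\Omega,\ -\Delta\psi\ge\tfrac12\text{ in }\Omega\},\qquad\|\phi\|_M=\sup_\alpha\frac{\|\partial^\alpha\phi\|_{L^\infty(\Omega)}}{M_{|\alpha|}} .$$

All obstacles in $\mathcal O_M$ satisfy Assumption 2.1.

### 3.1. Methods and their error bounds

Fix a countable set $\mathcal N\subset\overline\Omega$ of possible nodes.

**Definition 3.1.** *At step $n$, a* method *chooses a tolerance $\tau_n>0$ and a finite set $\mathcal N_n\subset\mathcal N$. It receives some $\psi_n\in\mathcal O_M$ with*
$$\|\psi_n-\psi\|_M\le\tau_n,\qquad\psi_n=\psi\ \text{ on }\mathcal N_n,\tag{3.1}$$
*and returns $\xi_n\in L^2(\Omega)$ and $\mathcal E_n\ge0$. All choices and outputs are arbitrary functions of the answers received so far. A sequence of answers satisfying (3.1) is a* run *on $\psi$.*

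*The method* certifies *$\psi$ if, in every run on $\psi$, we have $\mathcal E_n\to0$ and*
$$\operatorname{dist}_{L^2}(\xi_n,\partial_{\rm C}\hat J(0))\le\mathcal E_n\quad\text{for all sufficiently large }n .$$

There is no limit on computation. A method may solve the continuous problem for $\psi_n$ exactly and inspect its strictly active set. The definition covers finite element methods that use nodal values on a fixed sequence of meshes or on adaptively bisected meshes. Some restriction on the information is needed, since an arbitrary function of $\psi$ itself could return the exact subgradient.

We call $\psi\in\mathcal O_M$ *simple* if $A_{\rm s}$ is a nonempty finite union of disjoint closed ellipsoids and $\operatorname{dist}(A_{\rm w},A_{\rm s})>0$. Simple obstacles satisfy both (G1) and (G2).

### 3.2. Perturbation of weakly active discs

Let $M$ be non-quasianalytic. For a compact set and any neighborhood of it, there is a *cutoff* $0\le\chi\le1$, equal to $1$ near the set and supported in the neighborhood, with
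$$|\partial^\alpha\chi|\le C2^{-|\alpha|}M_{|\alpha|}.$$
This is [10, Thm. 1.4.2] with $d_k=\min\{\epsilon,Q/(k\mu_k)\}$, where $Q$ is large and then $\epsilon$ is small.

We have $\mu_k\to\infty$ and $M_iM_{k-i}\le M_k$. Interior estimates and the Leibniz rule therefore give
$$\|\chi h\|_M\le C\sup_O|h|\tag{3.2}$$
for $h$ harmonic in a fixed neighborhood $O$ of $\overline\Omega\cap\operatorname{supp}\chi$. The same holds with $1-\chi$ in place of $\chi$.

Translate the coordinates $x=(x',x_d)$ so that $0\in\Omega$ and the hyperplane $\{x_d=0\}$ misses $\mathcal N$. Choose balls $B^j$, $j\ge1$, centered on this hyperplane and shrinking to $0$, with disjoint closures in $\Omega\setminus\{0\}$. Let $F_j$ be the closed $(d-1)$-dimensional disc in the hyperplane with the same center and half the radius.

A sum of cutoffs with sufficiently small positive coefficients gives a function $\gamma(x')\ge0$, with $\|\gamma\|_M$ as small as we wish, such that
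$$w^0(x):=\tfrac12x_d^2+\gamma(x')$$
vanishes exactly on $\{0\}\cup\bigcup_jF_j$. The obstacle $\psi^0=-w^0$ has state $0$. We arrange $-\Delta\psi^0\ge\frac34$ and fix $\epsilon_0>0$ such that $\|\psi-\psi^0\|_M\le\epsilon_0$ implies $\psi\in\mathcal O_M$.

An obstacle in $\mathcal O_M$ has *level $j$* if its active set is $\{0\}\cup\bigcup_iE_i$, where:

- for $i>j$, $E_i=F_i$ and $w=w^0$ near $F_i$;
- for $i\le j$, $E_i$ is empty, or is $F_i$, or is a closed ellipsoid with $F_i\subset E_i\subset B^i$ and $\partial E_i\cap\mathcal N=\emptyset$.

Its strictly active set is the union of the ellipsoids, so it is simple if at least one ellipsoid occurs. The obstacle $\psi^0$ has level $0$.

**Lemma 3.2.** *Let $\psi$ have level $j-1$. Let $\mathcal N'\subset\mathcal N$ be finite and $0<\epsilon\le\epsilon_0-\|\psi-\psi^0\|_M$. There are obstacles $\psi^\pm$ of level $j$, with the same sets $E_i$ for $i\ne j$, such that $E_j$ is an ellipsoid for $\psi^+$ and is empty for $\psi^-$. Moreover,*
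$$\|\psi^\pm-\psi\|_M\le\epsilon,\qquad\psi^\pm=\psi\text{ on }\mathcal N',\qquad w^\pm\ge(1-2^{-j})w\text{ on }\overline\Omega\setminus B^j .$$

*Proof.* Take a cutoff $\chi$ for $F_j$, supported in the part of $B^j\setminus\mathcal N'$ where $w=w^0$. For small $b>0$, the obstacle $\psi^-=\psi-b\chi$ has the same state as $\psi$, because the multiplier vanishes on $B^j$. It has all the required properties.

To construct $\psi^+$, put the origin temporarily at the center of $F_j$. Let $E^b$ be the ellipsoid with equatorial disc $F_j$ and last semiaxis $b$. Let $U_b$ be its Newtonian potential, so that $-\Delta U_b=\mathbf 1_{E^b}$. The potential of a homogeneous ellipsoid is quadratic inside it [11]. By symmetry, $U_b=U_b(0)-p_b$ on $E^b$, where
$$p_b=\alpha_b|x'|^2+\beta_bx_d^2,\qquad\Delta p_b=1 .$$
Thus $W_b:=U_b-U_b(0)+p_b$ vanishes on $E^b$ and satisfies $\Delta W_b=1-\mathbf 1_{E^b}$.

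The function
$$x\cdot\nabla W_b-2W_b=x\cdot\nabla U_b-2U_b+2U_b(0)$$
is harmonic outside $E^b$, vanishes on $\partial E^b$, and is positive near infinity. It is therefore positive outside $E^b$. Integration along rays gives $W_b>0$ there.

As $b\to0$, we have $U_b\to0$ locally uniformly. Evaluation on $F_j$ gives $\alpha_b\to0$, and hence $W_b\to x_d^2/2$ locally uniformly.

Let $\Gamma_b\in H_0^1(\Omega)$ solve $-\Delta\Gamma_b=\mathbf 1_{E^b}$, and set
$$\phi_b=\Gamma_b-\chi(W_b-\tfrac12x_d^2)=(1-\chi)\Gamma_b+\chi(\Gamma_b-W_b+\tfrac12x_d^2).$$
The last bracket is harmonic in $\Omega$. The function $\Gamma_b$ is harmonic outside $E^b$ and extends across $\partial\Omega$ by reflection. Both tend to zero uniformly, so (3.2) gives $\|\phi_b\|_M\to0$.

It remains to restore the nodal values. Each $a\in\mathcal N'$ lies inside an existing ellipsoid or outside $A$. Choose cutoffs $\chi_a$ for these points with disjoint supports. In the first case the support lies inside that ellipsoid. In the second it misses $A\cup\{x_d=0\}\cup\operatorname{supp}\chi$. Let $\kappa^{\rm in}$ and $\kappa^{\rm out}$ be the sums of $\phi_b(a)\chi_a$ over the two types of nodes, and define
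$$\psi^+=\psi+\phi_b-\kappa^{\rm in}-\kappa^{\rm out},\qquad y^+=y+\Gamma_b-\kappa^{\rm in}.$$
Then $\psi^+=\psi$ on $\mathcal N'$, and $\|\psi^+-\psi\|_M\to0$ as $b\to0$.

On $\operatorname{supp}\chi$,
$$w^+=y^+-\psi^+=(1-\chi)\tfrac12x_d^2+\chi W_b+\gamma .$$
This is nonnegative, and for small $b$ it vanishes exactly on $E^b$. Elsewhere $w^+=w+\kappa^{\rm out}$, and $|\kappa^{\rm out}|\le2^{-j}w$ for small $b$. Finally,
$$-\Delta y^+=g\mathbf 1_A+\mathbf 1_{E^b}+\Delta\kappa^{\rm in}$$
is nonnegative for small $b$ and vanishes a.e. on $\{w^+>0\}$. Hence $y^+$ is the state for $\psi^+$. Excluding countably many $b$ ensures $\partial E^b\cap\mathcal N=\emptyset$. ∎

The two choices lead to subgradients that stay apart, however small the perturbations are. Define
$$\mathcal Q_j^+=\{v\in H_0^1(\Omega)\mid\|v\|\le\|q_\Omega\|,\ v=0\text{ q.e. on }F_j\},$$
$$\mathcal Q_j^-=\{v\in H_0^1(\Omega)\mid\|v\|\le\|q_\Omega\|,\ v\ge q_{B^j}\}.$$

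**Lemma 3.3.** *We have $2c_j:=\operatorname{dist}_{L^2}(\mathcal Q_j^+,\mathcal Q_j^-)>0$. If $F_j\subset A$, then $q_I\in\mathcal Q_j^+$. If $B^j\subset I$, then $q_I\in\mathcal Q_j^-$.*

*Proof.* Both sets are bounded, closed and convex in $H_0^1(\Omega)$, hence compact in $L^2(\Omega)$. They are disjoint because $F_j$ has positive capacity and $q_{B^j}>0$ on $F_j$. The remaining claims follow from $\|q_I\|\le\|q_\Omega\|$ and the comparison principle. ∎

### 3.3. Failure of convergent error bounds

**Theorem 3.4.** *Let $\Omega\subset\mathbb R^d$ be a ball, $d\ge2$, and let $M$ be non-quasianalytic. Suppose a method satisfies $\liminf_n\mathcal E_n=0$ in every run on every simple obstacle. Let $\varrho:[0,\infty)\to[0,\infty)$ be continuous with $\varrho(0)=0$.*

1. *There is $\psi\in\mathcal O_M$ for which $\hat J$ is Gâteaux differentiable at $0$ and $\partial_{\rm C}\hat J(0)=\{q_I\}$, and there is a run on $\psi$ with*
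$$\|\xi_n-q_I\|_{L^2(\Omega)}>\varrho(\mathcal E_n)\quad\text{for infinitely many }n.\tag{3.3}$$
2. *There are also a simple obstacle and a run on it for which (3.3) holds.*

*Proof.* Apply Lemma 3.2 to $\psi^0$ with the sign $+$ and $\epsilon=\epsilon_0/2$. This gives a simple obstacle $\psi^1$. Set $n_1=0$.

Let $j\ge2$. Suppose that we have a simple obstacle $\psi^{j-1}$ of level $j-1$, and answers up to step $n_{j-1}$ that are admissible for it. Answering all later requests by $\psi^{j-1}$ gives a run on $\psi^{j-1}$. So there is $n_j>n_{j-1}$ with $\varrho(\mathcal E_{n_j})<c_j$. We fix the answers up to this step.

Choose a sign with
$$\operatorname{dist}_{L^2}(\xi_{n_j},\mathcal Q_j^\pm)\ge c_j .$$
Let $\psi^j$ be given by Lemma 3.2 with this sign and with
$$\mathcal N'=\bigcup_{n\le n_j}\mathcal N_n,\qquad\epsilon=2^{-j}\min\{\epsilon_0,\tau_1,\dots,\tau_{n_j}\}.$$

For $n_{j-1}<n\le n_j$ and all $l\ge j$, these choices give $\|\psi^l-\psi^{j-1}\|_M\le\tau_n$ and $\psi^l=\psi^{j-1}$ on $\mathcal N_n$. Hence the induction continues. The obstacles converge in $\|\cdot\|_M$ to some $\psi\in\mathcal O_M$, and the fixed answers form a run on $\psi$.

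The gap functions $w^j$ converge uniformly to $w$. Given $x$, choose $j$ such that $x\notin B^i$ for all $i>j$. If $w^j(x)=0$, then $x$ stays active. Otherwise
$$w(x)\ge w^j(x)\prod_{i>j}(1-2^{-i})>0 .$$
Thus $A$ consists of $0$ and the chosen ellipsoids. A point has capacity zero, so Lemma 2.3 applies. By Lemma 3.3,
$$\|\xi_{n_j}-q_I\|_{L^2}\ge c_j>\varrho(\mathcal E_{n_j})\qquad(j\ge2).$$
This proves the first claim.

For the second, put $\psi^j=\psi^{j-1}$ whenever $j\geq 2$ and the sign $+$ is chosen. The disc $F_j$ then stays active, so Lemma 3.3 still applies. The limit has exactly one ellipsoid and is simple. ∎

*Remark 3.5.* Taking $\varrho(t)=\sqrt t$ shows that a reliability constant depending on the obstacle does not help, since $c_j\to0$ may be arranged by decreasing $c_j$. The second claim makes rigorous a difficulty noted in [16, Sec. 6]. On simple obstacles, $q_{\Omega\setminus A_{\rm s}}$ admits an eventually valid convergent bound by [16], whereas $q_I$ admits none.

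## 4. Structure of the strictly and weakly active sets for quasianalytic data

In this section and the next, $d=2$, Assumption 2.1 holds, and $g$ belongs to a quasianalytic class near $A$.

### 4.1. Almost holomorphic functions

A *gauge* is a function $\omega(\rho)=C\inf_{k\ge0}m_k\rho^k$ associated with some quasianalytic weight. It is nondecreasing and is $O(\rho^k)$ for every $k$. The functions $\omega(Q\rho)$ and $\omega(\rho)/\rho$ are bounded by gauges. We therefore let $\omega$ change from line to line.

The next two lemmas are versions of Dyn'kin's results [6].

**Lemma 4.1.** *Let $g$ belong to a quasianalytic class near $0\in\mathbb R^2$, with $g(0)=1$. There is a $C^\infty$ function $\tilde G$ near $0\in\mathbb C^2$ such that*
$$\tilde G(Z)=Z_1-iZ_2+O(|Z|^2),\qquad|\tilde G_{\bar Z_1}|+|\tilde G_{\bar Z_2}|\le\omega(|\operatorname{Im}Z|),$$
*and whose restriction $G$ to $\mathbb R^2$ satisfies $\bar\partial G=g$.*

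*Proof.* Solve $\Delta V=g$ near $0$. After subtracting a harmonic polynomial, $V=|x|^2/4+O(|x|^3)$.

Fix a small $\rho$. Given $k$, let $a_l$ be the supremum of the derivatives of $V$ of order $l$ on $B_{2\rho-l\rho/k}$. The interior gradient estimate gives $a_{l+1}\le Cka_l+C^{l+1}M_l$ for $l<k$. Hence $a_k\le C^{k+1}k^km_k$. So $G=4\partial V$ lies in a quasianalytic class, whose weight we again call $M$. Also $\bar\partial G=g$ and $G=\bar z+O(|z|^2)$.

Choose nondecreasing positive integers $j_k\to\infty$ so slowly that $\mu'_k=j_k\mu_{k+j_k}$ satisfies (2.3). This is possible because the series diverges for every constant value of $j_k$. For all $p$ and $\epsilon>0$,
$$m_{k+p}\le C_{p,\epsilon}\,\epsilon^km'_k .\tag{4.1}$$

Take $\chi\in C_c^\infty(B_2)$ with $\chi=1$ on $B_1$. Put $\chi_0=1$ and $\chi_k(Y)=\chi(\mu'_kY)$, and define
$$\tilde G(x+iY)=\sum_{k\ge0}\chi_k(Y)T_k(x,Y),\qquad T_k=\sum_{|\alpha|=k}\frac{\partial^\alpha G(x)}{\alpha!}(iY)^\alpha .$$
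Derivatives of order $p\le k$ of the $k$th term are bounded by $C_p^km_{k+p}(\mu'_k)^{p-k}$. By (4.1), $m_{k+p}\le C_{2p,\epsilon}(\epsilon\mu_k')^{k-p}$, so these bounds are summable. Thus $\tilde G$ is smooth.

Since $\partial_{x_l}T_k+i\partial_{Y_l}T_{k+1}=0$,
$$2\tilde G_{\bar Z_l}=\sum_k\big[(\chi_k-\chi_{k+1})\partial_{x_l}T_k+i(\partial_{Y_l}\chi_k)T_k\big].$$
The $k$th term vanishes unless $\mu'_{k+1}|Y|\ge1$ and, for $k\ge1$, $\mu'_k|Y|\le2$. For such $k$,
$$m'_k(|Y|/2)^k\le\inf_jm'_j|Y|^j .$$
By (4.1), the term is at most $C|Y|^{-1}4^{-k}m'_k|Y|^k$. Summation proves the gauge bound. In particular $D\tilde G$ is complex linear on $\mathbb R^2$, which gives the expansion at $0$. ∎

**Lemma 4.2.** *Let $P$ be smooth near $0\in\mathbb C$, with*
$$|\bar\partial P(t)|\le C|P(t)|+\omega(|\operatorname{Im}t|).$$
*Then $P|_{\mathbb R}$ either vanishes near $0$ or has finite order of vanishing at $0$.*

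*Proof.* Write $\bar\partial P=aP+b$ with $|a|\le2C$ and $|b|\le2\omega(|\operatorname{Im}t|)$. Let $h$ be the Cauchy transform of $a$ on a small disc. It is bounded and lies in $W^{1,2}_{\rm loc}$, and $\bar\partial(e^{-h}P)=e^{-h}b$.

Thus $e^{-h}P$ is the sum of a holomorphic function and the Cauchy transform of $e^{-h}b$. For real $t$ we have $|\tau-t|\ge|\operatorname{Im}\tau|$, and $|b(\tau)|\le Cm_{k+1}|\operatorname{Im}\tau|^{k+1}$. Hence the $k$th derivative of this transform along $\mathbb R$ is bounded by $Ck!\,m_{k+1}$. The Denjoy–Carleman theorem applies to $e^{-h}P|_{\mathbb R}$, and $|e^{-h}P|\simeq|P|$. ∎

### 4.2. Singular points of the free boundary

A singular point at which $p$ is positive definite is isolated in $A$. At any other singular point, a rigid motion and multiplication by a constant give $x^0=0$, $g(0)=1$ and $p=x_2^2/2$.

We replace $w$, $g$ and $\tilde G$ by $r^{-2}w(r\,\cdot)$, $g(r\,\cdot)$ and $r^{-1}\tilde G(r\,\cdot)$, without changing notation. As $r\to0$:

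- $g\to1$ in $C^2(B_3)$, and $w$ is bounded in $C^{1,1}(B_3)$;
- $w\to x_2^2/2$ in $C^1(\overline B_2)$, and in $C^2$ away from the $x_1$-axis;
- $\tilde G(Z)=Z_1-iZ_2+R(Z)$, where $R=O(r)$ in $C^2(\{|Z|\le10\})$.

**Lemma 4.3.** *For small $r$,*
$$\partial_{22}w\ge\tfrac18(|\nabla w|+w)>0\quad\text{in }I\cap B_1 .\tag{4.2}$$
*Each nonempty vertical section of $A\cap B_1$ is an interval, and only its endpoints can belong to $\overline I$.*

*Proof.* We adapt the maximum principle argument of [2]. For a unit vector $e$, put $v=\partial_{22}w-\frac18(\partial_ew+w)$. For small $r$, $\Delta v\le-\frac1{10}$ in $I\cap B_2$.

Moreover, $v\ge-\frac1{40}$ there, uniformly in $e$. Outside a thin strip around the axis, this follows from $C^2$ convergence. Inside the strip, it follows from $C^1$ convergence and Lemma 2.2(2) at the origin.

For $x^1\in I\cap B_1$, the function $v+|x-x^1|^2/40$ is superharmonic in $I\cap B_1(x^1)$. Its lower limits at the boundary are nonnegative, by the bound just proved and Lemma 2.2(2). Thus $v(x^1)\ge0$, which gives (4.2). In particular $w$ is convex on vertical lines, so the sections are intervals.

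Let $(t,b)$ be an inner point of a section. For a smooth $\chi(x_2)\ge0$ supported near $b$, (4.2) gives
$$\Big|\frac d{dx_1}\int w\chi\,dx_2\Big|\le8\int\partial_{22}w\,\chi\,dx_2=8\int w\chi''\,dx_2 .$$
Near $(t,b)$ we have $w=O(|x_1-t|^2)$. Two applications of this inequality, on shrinking intervals, give $\int w\chi\,dx_2=O(|x_1-t|^4)$. Since $w\ge0$ is subharmonic, $\sup_{B_\rho(t,b)}w=O(\rho^3)$. By (2.1), $(t,b)\notin\overline I$. ∎

The function $H=G-4\partial w$ is holomorphic in $I\cap B_2$. With $\nu=(1,i)\in\mathbb C^2$, define $s=s(x)\in\mathbb C$ for $x\in\overline B_1$ by
$$\tilde G(x+s\nu)=H(x).\tag{4.3}$$
This equation reads $2s+R(x+s\nu)-R(x)=-4\partial w(x)$. For small $r$, the contraction principle gives a unique solution with $|s|\le3$. It is Lipschitz uniformly in $r$, smooth in $I$, and satisfies
$$s=-2\partial w+O(r|s|),\qquad|s|\simeq|\nabla w|,\qquad|\operatorname{Im}(x+s\nu)|=|s| .$$

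Set
$$\Phi(x)=x_1+s(x).$$
Then $\Phi=x_1$ on $A$, and $|\Phi-z|<\frac14$ on $\overline B_1$ for small $r$. In particular $|x_2|<\frac14$ on $A\cap\overline B_1$.

Let $B=B_{1/2}\subset\mathbb C$. Let $\Lambda$ be the relatively closed set of real $t\in B$ for which the section of $A\cap B_1$ at $x_1=t$ is nonempty. We denote this section by $[\varphi_-(t),\varphi_+(t)]$.

**Lemma 4.4.** *For small $r$, the map $\Phi$ is a diffeomorphism of $I\cap\Phi^{-1}(B)$ onto $B\setminus\Lambda$, with Jacobian $J_\Phi\ge c|s|^2$. At $t\in\Lambda$, its inverse $\Theta$ has the limit $t+i\varphi_+(t)$ from the upper half-plane and $t+i\varphi_-(t)$ from the lower half-plane.*

*Proof.* At a real point, $D\tilde G(x)$ is complex linear and $D\tilde G(x)\nu=2\bar\partial G=2g$. Also $D\tilde G(x+s\nu)=D\tilde G(x)+O(r|s|)$. Differentiating (4.3) in $I$ therefore gives
$$g\,\partial_ks=-2\partial_k\partial w+O(r|s|),\qquad k=1,2 .$$
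Using $\Delta w=g$ and (4.2), we obtain
$$\bar\partial\Phi=O(r|s|),\qquad\partial_2\operatorname{Im}\Phi=\frac{\partial_{22}w}g+O(r|s|)\ge\tfrac12\partial_{22}w .$$
Since $\partial_2=i(\partial-\bar\partial)$, it follows that
$$J_\Phi=|\partial\Phi|^2-|\bar\partial\Phi|^2\ge\tfrac18(\partial_{22}w)^2 .$$
This is positive in $I\cap B_1$ and is at least $c|s|^2$.

The degree of $\Phi$ on $B_1$ at each $t\in B$ is $1$. If $t\notin\Lambda$, all preimages lie in $I$ and have positive Jacobian. So there is exactly one.

Now let $t\in\Lambda$. As $\epsilon\downarrow0$, the points $\Phi(t,\varphi_+(t)+\epsilon)$ approach $t$ from the upper half-plane. If $t$ had a preimage in $I$, these points would have a second preimage near it, which is impossible.

By Lemma 4.3, the only possible cluster values of $\Theta$ at $t$ are therefore $t+i\varphi_\pm(t)$. The cluster set from the upper half-plane is a nested intersection of compact connected sets, so it is connected. It contains $t+i\varphi_+(t)$, and hence consists of this point. The lower half-plane is treated in the same way. ∎

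**Theorem 4.5.** *Let $d=2$, let Assumption 2.1 hold, and let $g$ belong to a quasianalytic class near $A$. Near a singular point that is not isolated in $A$, and in suitable Euclidean coordinates centered there,*
$$A=\{x\mid(x_2-\sigma(x_1))^2\le P(x_1)\}.\tag{4.4}$$
*Here $\sigma$ and $P$ are smooth, and $\sigma(0)=\sigma'(0)=0$. Either $P\equiv0$, or $P(x_1)=x_1^Na(x_1)$ with an integer $N\ge3$ and a smooth $a>0$. In the latter case, near $0$,*
$$\operatorname{dist}(x,A)\le C\sqrt{w(x)}\ \text{ if }P(x_1)\ge0,\qquad|x|\le Cw(x)^{1/N}\ \text{ if }P(x_1)<0.\tag{4.5}$$

In the latter case we call the point a *cusp* if $N$ is odd and a *double point* if $N$ is even.

*Proof.* Fix $r$ as above. On $B\setminus\Lambda$, define
$$\Psi(t)=\frac{\Theta(t)-t}i,\quad\Psi^*(t)=\overline{\Psi(\bar t)},\quad\sigma=\frac{\Psi+\Psi^*}2,\quad\delta=\frac{\Psi-\Psi^*}2,\quad P=\delta^2 .$$
If $x=\Theta(t)$, then $t=x_1+s$ and $\Psi(t)=x_2+is$. Hence $\varsigma(t):=|s(\Theta(t))|$ satisfies
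$$\varsigma^2=(\operatorname{Im}t)^2+(\operatorname{Im}\Psi)^2 .\tag{4.6}$$
It extends continuously by zero to $\Lambda$.

On $\Lambda$, the pair $(\Psi,\Psi^*)$ has the limits $(\varphi_+,\varphi_-)$ from above and $(\varphi_-,\varphi_+)$ from below. Thus $\sigma$ and $P$ extend continuously to $B$. On the real axis $\sigma$ is real, and
$$\varphi_\pm=\sigma\pm\sqrt P\ \text{ on }\Lambda,\qquad P=-\varsigma^2\ \text{ off }\Lambda .\tag{4.7}$$

*Step 1: $\sigma$ and $P$ are smooth.* Put $Z=x+s\nu$. Then $Z_1=\Phi$ and $Z_1+iZ_2=z$, so $\bar\partial Z_2=i\bar\partial\Phi$. Applying $\bar\partial$ to (4.3) in $I$ gives
$$(\tilde G_{Z_1}+i\tilde G_{Z_2})\,\bar\partial\Phi=-\sum_{k=1}^2\tilde G_{\bar Z_k}\overline{\partial Z_k}.\tag{4.8}$$
The first factor is $2+O(r)$. The formula for the derivative of an inverse map gives $\bar\partial\Psi=i(\bar\partial\Phi/J_\Phi)\circ\Theta$. Lemmas 4.1 and 4.4 now imply
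$$|\bar\partial\Psi|\le\omega(\varsigma)\quad\text{on }B\setminus\Lambda .\tag{4.9}$$

We have $|s|\le C\operatorname{dist}(x,A)$. By Cauchy's estimates, each derivative of $H$ is bounded by a constant times a negative power of $|s|$. By (4.3), the same holds for the derivatives of $s$. Since $J_\Phi\ge c|s|^2$, it also holds for those of $\Theta$ and $\Psi$, with $\varsigma$ in place of $|s|$.

On the other hand, the smooth functions $\tilde G_{\bar Z_k}$ vanish to infinite order on $\mathbb R^2$. By (4.8), every derivative of $\bar\partial\Psi$ and of $\bar\partial(\Psi^2)$ on $\{\varsigma>0\}$ is $O(\varsigma^l)$ for every $l$. Their extensions by zero are therefore smooth in $B$ and vanish to infinite order on $\Lambda$.

The functions $\Psi+\Psi^*$ and $\Psi^2+(\Psi^*)^2$ are continuous across the real axis. So their distributional $\bar\partial$-derivatives have no part concentrated there, and are smooth. By ellipticity of $\bar\partial$, both functions are smooth. Hence so are $\sigma$ and $P=\frac12(\Psi^2+(\Psi^*)^2)-\sigma^2$. Moreover, $\bar\partial P$ vanishes to infinite order at $0$.

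*Step 2: a differential inequality.* Near $0$ we have $|\operatorname{Im}\sigma(t)|\le C|\operatorname{Im}t|$. Since $\Psi=\sigma+\delta$ and $|\delta(\bar t)|=|\delta(t)|$, (4.6) gives
$$\varsigma(t)+\varsigma(\bar t)\le C(|\operatorname{Im}t|+|\delta(t)|).$$
By (4.9), off the real axis and then everywhere near $0$ by continuity,
$$|\bar\partial P|=2|\delta|\,|\bar\partial\delta|\le|\delta|\big(\omega(|\operatorname{Im}t|)+\omega(|\delta|)\big)\le\omega(|\operatorname{Im}t|)+C|P| .$$
Thus Lemma 4.2 applies to $P$.

*Step 3: the alternatives.* Suppose that $P=0$ on a real interval around $0$. If this interval were not contained in $\Lambda$, it would contain an open interval outside $\Lambda$ with an endpoint in $\Lambda$. There $\varsigma=0$ by (4.7), so $\nabla w\circ\Theta=0$. Thus $w\circ\Theta$ would be a positive constant, although it tends to zero at the endpoint. This contradiction proves (4.4) with $P\equiv0$.

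Otherwise $P(t)=t^Na(t)$ for real $t$, with $a(0)\ne0$. Since $0\in\Lambda$ and $P$ has no other zeros nearby, (4.7) again gives (4.4).

Recall that $x_2=o(|x|)$ on $A$. Hence $\sigma(0)=P(0)=0$. If $0$ is not isolated in $A$, it also follows that $\sigma'(0)=0$. In the second alternative it follows that $N\ge3$ and, after reflecting $x_1$ if necessary, that $a>0$.

*Step 4: proof of (4.5).* By Step 1, the Taylor series of $P$ at $0$ contains only powers of $t$. For complex $t$ near $0$ we therefore have $|P|\simeq|t|^N$ and
$$|\nabla P|\le C|t|^{N-1}\le C|P|^{1/2}.$$
So continuous square roots of $P$ are uniformly Lipschitz along segments.

For $x\in I$ near $0$, put $t=\Phi(x)$. Then $\Psi(t)-\sigma(t)$ is a square root of $P(t)$, and $|t-x_1|=|\Psi(t)-x_2|=|s|$. Hence some complex square root $\vartheta$ of $P(x_1)$ satisfies
$$|x_2-\sigma(x_1)-\vartheta|\le C|s|\le C\sqrt{w(x)} .$$
If $P(x_1)\ge0$, this is the first bound. If $P(x_1)<0$, taking real and imaginary parts gives the second. ∎

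### 4.3. Separation of the strictly and weakly active sets

**Corollary 4.6.** *Under the assumptions of Theorem 4.5, $A_{\rm s}=\overline{\operatorname{int}A}$. This set has finitely many components, cusps and double points, and (G1) holds.*

*Proof.* Put $K=\overline{\operatorname{int}A}$. Near interior points, regular points, cusps and double points, $A=K$. Near all other points of $A$, the set $A$ is a point or a smooth arc. Hence $K$ and $A\setminus K$ are both relatively open in $A$, and so both are compact.

The local descriptions show that $K$ is locally connected and that cusps and double points do not accumulate. By compactness, there are finitely many such points and finitely many components. Each component has interior points.

The boundary $\partial A$ has measure zero. By [16, Cor. 6.9], $A_{\rm s}$ is therefore the fine closure of $\operatorname{int}A$. Each point of $K$ lies in the closure of a connected open subset of $\operatorname{int}A$. In the plane, such a set is non-thin at every point of its closure [15, Thm. 3.8.3]. Thus $A_{\rm s}=K$. ∎

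## 5. Exact order of the error estimator

Let $w_n\in C(\overline\Omega)$ satisfy $\|w_n-w\|_{L^\infty}\le\varepsilon_n$, where $0<\varepsilon_n\to0$. In [16], $w_n=y_n-\psi$ for a finite element state $y_n$. Put
$$r_n=\sqrt{8\varepsilon_n/\eta},\qquad I_n=\{x\in\Omega\mid w_n(x)>\varepsilon_n\},\qquad\tilde D_n=\{x\in\Omega\mid\operatorname{dist}(x,I_n)<2r_n\}.$$
Let $D_n$ be obtained from $\Omega$ by deleting the components of $\Omega\setminus I_n$ that meet $\Omega\setminus\tilde D_n$. These are the sets [16, (7.1), (7.2)] with $\tilde r_n=2r_n$. With $q=q_{\Omega\setminus A_{\rm s}}$ and $q_n=q_{D_n}$, the estimator of [16] for our objective is
$$\mathcal R_n=\|-\Delta q_n-1\|_{H^{-1}(\tilde D_n)} .$$

**Theorem 5.1.** *Under the assumptions of Theorem 4.5, define*
$$\theta=\min\Big(\big\{\tfrac12\big\}\cup\big\{\tfrac1N\mid\text{there is a cusp of order }N\big\}\cup\big\{\tfrac2N\mid\text{there is a double point of order }N\big\}\Big).$$
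*For all sufficiently large $n$, we have $\|q-q_n\|\le\mathcal R_n$. For these $n$,*
$$c\,r_n^\theta\le\mathcal R_n\le C\,r_n^\theta\quad\text{if }A_{\rm s}\ne\emptyset,\qquad\mathcal R_n=0\quad\text{if }A_{\rm s}=\emptyset .$$

*Proof.* Write $K=A_{\rm s}$, $r=r_n$ and $K^\rho=\{x\in\Omega\mid\operatorname{dist}(x,I)\ge\rho\}$. Throughout, $n$ is large.

*Step 1: the enclosing sets.* We have $\{w>2\varepsilon_n\}\subset I_n\subset I$ in $\Omega$. By (2.1), every point of $\overline I$ is within distance $r$ of $I_n$. Hence
$$K^{2r}\subset\Omega\setminus\tilde D_n\subset K^r .\tag{5.1}$$
Each of the finitely many components of $K$ meets $K^{2r}$, so $K\subset\Omega\setminus D_n$.

The set $\{w\le2\varepsilon_n\}$ lies in the disjoint union of small neighborhoods of $K$ and $A_{\rm w}$. So $\Omega\setminus D_n$ lies in the first of these. By (2.2) and (4.5),
$$\Omega\setminus D_n\subset\{\operatorname{dist}(\cdot,K)\le Cr\}\cup\bigcup_{\text{cusps }x^0}B_{Cr^{2/N}}(x^0),\tag{5.2}$$
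where $N$ is the order of $x^0$.

Since $D_n\subset\Omega\setminus K\subset\tilde D_n$, orthogonality gives
$$\mathcal R_n^2=\|q_{\tilde D_n}-q_n\|^2=\|q_{\tilde D_n}-q\|^2+\|q-q_n\|^2 .\tag{5.3}$$
This proves $\|q-q_n\|\le\mathcal R_n$. If $K=\emptyset$, all three domains equal $\Omega$. Assume from now on that $K\ne\emptyset$.

*Step 2: behavior of $q$.* At regular points, and on each side of a double point, $\Omega\setminus K$ has a $C^{1,\beta}$ boundary. Boundary regularity and the Hopf lemma give $|\nabla q|\simeq1$ there.

At a cusp, a branch of $\sqrt z$ maps $\Omega\setminus K$ locally onto one side of the smooth regular curve
$$t\mapsto t\Big(1+it^{-2}\big[\sigma(t^2)+t^N\sqrt{a(t^2)}\big]\Big)^{1/2}.$$
The function $q(z^2)$ has Laplacian $-4|z|^2$ and vanishes on this curve. The same two results give $|\nabla q|\simeq|x|^{-1/2}$ and $q\le C|x|^{1/2}$ near the cusp.

Put $\varpi(x)=1+\sum_{\text{cusps }x^0}|x-x^0|^{-1/2}$. Outside $K$ and close to it, we have shown
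$$|\nabla q|\simeq\varpi,\qquad q\le C\varpi\operatorname{dist}(\cdot,K).\tag{5.4}$$

*Step 3: the inner approximation.* Take piecewise linear cutoffs in the distance to $K$ and in the distances to the cusps. Let them equal $1$ on the sets in (5.2) and vanish at twice those distances. Their maximum $\chi$ satisfies $|\nabla\chi|\operatorname{dist}(\cdot,K)\le2$, and $(1-\chi)q\in H_0^1(D_n)$. By (5.4),
$$\|q-q_n\|^2\le\|\chi q\|^2\le C\int_{\operatorname{supp}\chi\setminus K}\varpi^2\le Cr+C\sum_{\text{cusps}}\big(r^{2/N}+r|\log r|\big)\le Cr^{2\theta}.$$

*Step 4: the outer approximation.* The norm $\|q_{\tilde D_n}-q\|$ equals the norm on $H_0^1(\tilde D_n)$ of
$$L(v)=\int_\Omega(v-\nabla q\cdot\nabla v)\,dx=\int_Kv\,dx+\int_{\partial K}|\nabla q|\,v\,d\mathcal H^1 .$$
For smooth $v$, this is Green's formula, applied after removing small discs around the singular points. It extends by density, because $\partial K$ is a finite union of Lipschitz arcs, traces lie in $L^3(\partial K)$, and $\varpi\in L^{3/2}(\partial K)$.

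Let $v\in H_0^1(\tilde D_n)$ with $\|v\|\le1$. Cover $\partial K$ by finitely many coordinate rectangles in which $K$ is a subgraph or has the form (4.4). By (5.1), $v$ vanishes on $K$ outside these rectangles. Inside them, it vanishes at the points of $K$ whose vertical distance to the boundary graphs exceeds $Cr$. On almost every vertical line containing such a point,
$$\sup_{x_2:\,x\in K}|v(x)|^2\le Cr\int|\partial_2v|^2\,dx_2 .\tag{5.5}$$
A regular rectangle therefore contributes at most $Cr^{1/2}$ to $L(|v|)$.

In a singular rectangle, put $\ell=C_1r^{2/N}$ with $C_1$ large. Then (5.5) applies to the nonempty sections with $|x_1|\ge\ell$. By the Cauchy–Schwarz inequality, these contribute at most $Cr^{1/2}$ at a double point and $C(r|\log r|)^{1/2}$ at a cusp.

Moreover, $v$ vanishes on the graph of $\sigma$ over $[\ell,2\ell]$. The scaled Poincaré and trace inequalities on $B_{4\ell}$ give
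$$\int_{B_{4\ell}}|v|\,dx\le C\ell^2,\qquad\|v\|_{L^3(\partial K\cap B_{2\ell})}\le C\ell^{1/3}.$$
By Hölder's inequality, the sections with $|x_1|<\ell$ contribute at most $C\ell$ at a double point and $C\ell^{1/2}$ at a cusp. Since $N\ge3$, the total is at most $Cr^\theta$. With Step 3 and (5.3), this proves the upper bound.

*Step 5: the lower bound.* By (5.1), the function $v=(1-\operatorname{dist}(\cdot,\partial K)/r)_+$ belongs to $H_0^1(\tilde D_n)$. It satisfies $\|v\|\le Cr^{-1/2}$ and $L(v)\ge c$. Thus $\mathcal R_n\ge cr^{1/2}$.

At a cusp or double point, put $\ell'=c_1r^{2/N}$ with $c_1$ small. By (4.4), $B_{\ell'}$ misses $K^r$. So $v=(1-|x|/\ell')_+$ belongs to $H_0^1(\tilde D_n)$, and $\|v\|^2=\pi$. By (5.4), $L(v)\ge cr^{1/N}$ at a cusp and $L(v)\ge cr^{2/N}$ at a double point. ∎

*Remark 5.2.* The order is $1/2$ exactly when there is no cusp and every double point has $N=4$.

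The upper bound extends to any adjoint source $F\in L^\infty(\Omega)$, and so to tracking objectives with bounded targets. Indeed, the difference $T$ of the solution operators on $\tilde D_n$ and $D_n$ preserves positivity. The squared residual norm is therefore
$$\int F\,TF\le\|F\|_{L^\infty}^2\int T1=\|F\|_{L^\infty}^2\mathcal R_n^2 .$$

## 6. Main result

**Theorem 6.1.** *Let $\Omega\subset\mathbb R^2$ be a disc and consider $\hat J(\zeta)=\int_\Omega S(\zeta)$ at $\zeta=0$. Let $\mathcal N\subset\overline\Omega$ be countable. For every weight $M$, the following are equivalent.*

1. *$M$ is quasianalytic.*
2. *Every $\psi\in\mathcal O_M$ satisfies (G1).*
3. *Some method in the sense of Definition 3.1 certifies every $\psi\in\mathcal O_M$.*

*If these statements hold, the construction of [16] gives such a method, with the order stated in Theorem 5.1. If $M$ is not quasianalytic, statements 2 and 3 fail on balls of every dimension $d\ge2$.*

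*Proof.* Let $M$ be quasianalytic. Then $g=-\Delta\psi$ lies in a quasianalytic class, and Corollary 4.6 gives statement 2.

For statement 3, request $\tau_n=1/n$ and let $y_n$ be the state for $\psi_n$. Then $w_n=y_n-\psi_n$ satisfies $\|w_n-w\|_{L^\infty}\le2/n=:\varepsilon_n$. Carry out the construction of section 5 with $\eta=\frac12$. Return $\xi_n=q_n$ and $\mathcal E_n=C_\Omega\mathcal R_n$, where $C_\Omega$ is the Poincaré constant. Since $q\in\partial_{\rm C}\hat J(0)$, Theorem 5.1 shows that this method certifies $\psi$.

Now let $M$ be non-quasianalytic and $d\ge2$. Theorem 3.4 with $\varrho(t)=t$ excludes statement 3. Applying Lemma 3.2 at every level with the sign $+$ and $\epsilon=2^{-j}\epsilon_0$ gives, in the limit, an obstacle in $\mathcal O_M$ whose strictly active set has components of arbitrarily small diameter. This excludes statement 2. ∎

## Conclusion

For nondegenerate planar problems, the geometric hypotheses of [16] can be removed for quasianalytic data. In any other Denjoy–Carleman class they cannot be removed, even by changing the method within Definition 3.1 or by aiming at a different Clarke subgradient.

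The positive results use complex analysis and are restricted to $d=2$. We do not know whether analytic data suffice for $d\ge3$. As in [16], the Dirichlet problems on $D_n$ and $\tilde D_n$ are solved exactly, so Theorem 5.1 does not include their discretization error.
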